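\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Gy}{G_y}
\newcommand{\Jy}{\mathcal{J}_y}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
\textbf{GUARANTEED ESTIMATION FOR LINEAR DESCRIPTOR\\
DIFFERENCE SYSTEMS FROM A SINGLE IDENTITY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.}
We give a short proof of Zhuk's formulas for the minimax a-posteriori
estimation, and its error, of a linear function of the trajectory of a linear
descriptor difference system. The horizon is finite, the coefficients are
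arbitrary rectangular matrices, and the uncertain data lie in one ellipsoid with
positive definite weights. The formulas cover every function whose error is
finite. The proof applies one summation-by-parts identity three times and ends
with the Cauchy--Schwarz inequality. It needs no auxiliary minimisation, support
functions or convex duality. Under rank conditions on the coefficients, the
recursive filter for the final state follows by substitution.

\section*{Introduction.}

Let the vectors $x_0,\dots,x_T\in\R^n$ obey the descriptor equation
\begin{equation}\label{eq:state}
  F_{k+1}x_{k+1}-C_kx_k=B_kf_k,\quad k=\overline{0,T-1},
  \qquad F_0x_0=B_{-1}f_{-1},
\end{equation}
where $F_k,C_k$ are real $m\times n$ matrices and $B_k$ are real $m\times s$
matrices. The quantity to be estimated is\footnote{Throughout, $(\cdot,\cdot)$ is
the Euclidean inner product, a prime marks the transpose, and $E$ is the identity
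matrix.}
\[
  \ell(x)=\sum_{k=0}^{T}(\ell_k,x_k),\qquad \ell_k\in\R^n,
\]
and the available information is as follows.

\medskip\noindent\textbf{H1}\quad\emph{The measurements are
\begin{equation}\label{eq:obs}
  y_k=H_kx_k+g_k,\qquad k=\overline{0,T},
\end{equation}
with known $q\times n$ matrices $H_k$ and unknown deterministic errors $g_k$.}

\medskip\noindent\textbf{H2}\quad\emph{For given symmetric positive definite
matrices $Q_k,R_k$,}
\begin{equation}\label{eq:ell}
  \sum_{k=0}^{T}\bigl[(Q_{k-1}f_{k-1},f_{k-1})+(R_kg_k,g_k)\bigr]\le1 .
\end{equation}

This is the problem studied by Zhuk~\cite{Z06}. In the main theorem of that paper
the last state is not measured, which corresponds to $T=N+1$, $H_T=0$, $y_T=0$.

We drop the index to denote the stacked vectors $x,f,y,\ell$, and put
\begin{gather*}
  B=\diag(B_{-1},\dots,B_{T-1}),\qquad Q=\diag(Q_{-1},\dots,Q_{T-1}),\\
  H=\diag(H_0,\dots,H_T),\qquad R=\diag(R_0,\dots,R_T).
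\end{gather*}
Terms containing $C_{-1}$ or $C_T$ are always understood to be zero. Define the
matrix $D$ by
\[
  (Dx)_k=F_kx_k-C_{k-1}x_{k-1},\qquad\text{so that}\qquad
  (D'z)_k=F_k'z_k-C_k'z_{k+1}.
\]
The pairs $w=(f,x)$ satisfying \eqref{eq:state} form the linear space
$\N=\{(f,x):Dx=Bf\}$. After $g$ is eliminated, the left side of \eqref{eq:ell}
becomes
\[
  \Jy(w)=(Qf,f)+(R(y-Hx),y-Hx).
\]

\begin{definition}
The \emph{a-posteriori set} $\Gy$ consists of all $x$ for which there is $f$ with
$(f,x)\in\N$ and $\Jy(f,x)\le1$.
\end{definition}

By \textbf{H1} and \textbf{H2} the true trajectory lies in $\Gy$, so this set is
not empty.

\begin{definition}\label{def:mm}
For $c\in\R$ let $\rho(c)=\sup_{x\in\Gy}|\ell(x)-c|$. The \emph{minimax
a-posteriori error} is $\hat\sigma=\inf_{\tilde x\in\Gy}\rho(\ell(\tilde x))$. A
number $\hat\ell$ with $\rho(\hat\ell)=\hat\sigma$ is a \emph{minimax
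a-posteriori estimation}.
\end{definition}

The main theorem of \cite{Z06} expresses $\hat\ell$ and $\hat\sigma$ through two
boundary value problems. Its proof minimises $\Jy$ by projection, extracts
multipliers from $\N^\perp$, and evaluates the support function of $\Gy$ by two
theorems of convex duality. The recursive filter is quoted there from~\cite{ITC}.
Hilbert space versions for $B=E$, under closed range assumptions, appear in
\cite{Z09,Z10}. The shortest earlier argument known to us\footnote{The
dissertation summary \cite{Z11} states the theorem in block form, without proof.
We have not seen the dissertation or the journal papers of 2004--2005 listed
there.} is \cite[Proposition~1]{Z10}. It also uses projection and support
functions, and it leaves the error as a value of a support function. That value
is then computed for functions of the final state by dynamic programming with
pseudoinverses.

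Our proof starts from the boundary value problems, so they never have to be
derived. They are one symmetric linear system with two right-hand sides, and
every solution of that system satisfies the identity \eqref{eq:key} below. With
right-hand side $0$ the identity gives solvability, with $H'Ry$ it gives the
centre of $\Gy$, and with $\ell$ it gives the error.

The contribution is this arrangement, and the ingredients are classical.
Completing the square to describe $\Gy$ goes back to \cite{BR} and is used in
\cite{Z06,Z10}. Bounding a linear function on a ball through its representing
vector is the hypercircle argument of \cite{GW}. Rao~\cite{Rao} obtained
estimates and variances from one singular bordered matrix, a device applied to
descriptor filtering in \cite{NWL}. The argument on the kernel is standard for
saddle point matrices~\cite{BGL}, and the filter is obtained by the sweep
method~\cite{BH}. No result of these works is assumed below.

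\section*{Minimax a-posteriori estimation.}

Let $L$ be the space of all vectors $D'z+H'u$. Thus $\ell\in L$ means that
\[
  \ell_k=F_k'z_k-C_k'z_{k+1}+H_k'u_k,\qquad k=\overline{0,T},
\]
for some $z_k\in\R^m$, $u_k\in\R^q$. For $k=\overline{0,T}$ consider the boundary
value problems
\begin{equation}\label{eq:xz}
  \begin{aligned}
    F_k'z_k-C_k'z_{k+1}&=H_k'R_k(y_k-H_k\hat x_k),\\
    F_k\hat x_k-C_{k-1}\hat x_{k-1}&=B_{k-1}Q_{k-1}^{-1}B_{k-1}'z_k,
  \end{aligned}
\end{equation}
and
\begin{equation}\label{eq:pd}
  \begin{aligned}
    F_k'd_k-C_k'd_{k+1}&=\ell_k-H_k'R_kH_kp_k,\\
    F_kp_k-C_{k-1}p_{k-1}&=B_{k-1}Q_{k-1}^{-1}B_{k-1}'d_k.
  \end{aligned}
\end{equation}
The boundary conditions are the first equation at $k=T$ and the second at $k=0$.

\begin{theorem}\label{t1}
Assume \textbf{H1} and \textbf{H2}. If $\ell\in L$, then \eqref{eq:xz} and
\eqref{eq:pd} are solvable, the minimax a-posteriori estimation is unique, and
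for any choice of solutions
\begin{equation}\label{eq:main}
  \hat\ell=\sum_{k=0}^{T}(\ell_k,\hat x_k),\qquad
  \hat\sigma=\beta^{1/2}\Bigl(\sum_{k=0}^{T}(\ell_k,p_k)\Bigr)^{1/2},
\end{equation}
where
\[
  \beta=1-\sum_{k=0}^{T}\bigl(y_k,R_k(y_k-H_k\hat x_k)\bigr).
\]
If $\ell\notin L$, then $\hat\sigma=+\infty$.
\end{theorem}

For $T=N+1$, $H_T=0$, $y_T=0$ this is Theorem~1 of \cite{Z06} together with the
finiteness criterion in Lemma~1 of that paper. No rank or regularity condition is
imposed. When such conditions hold, a function of the final state can be
estimated in one forward pass.

\begin{theorem}\label{t2}
Assume \textbf{H1}, \textbf{H2}, and
$\rank\bigl(\begin{smallmatrix}F_k\\H_k\end{smallmatrix}\bigr)=n$,
$\rank B_{k-1}=m$ for $k=\overline{0,T}$. Then the recursion
\begin{equation}\label{eq:filter}
  \begin{aligned}
    W_k&=B_{k-1}Q_{k-1}^{-1}B_{k-1}'+C_{k-1}P_{k-1|k-1}C_{k-1}',\\
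    P_{k|k}&=\bigl(F_k'W_k^{-1}F_k+H_k'R_kH_k\bigr)^{-1},\\
    \hat x_{k|k}&=P_{k|k}\bigl(F_k'W_k^{-1}C_{k-1}\hat x_{k-1|k-1}
       +H_k'R_ky_k\bigr),\qquad k=\overline{0,T},
  \end{aligned}
\end{equation}
is well defined. For every $a\in\R^n$ the minimax a-posteriori estimation of
$(a,x_T)$ is $(a,\hat x_{T|T})$, and its error is
$\beta^{1/2}(P_{T|T}a,a)^{1/2}$.
\end{theorem}

For $B_k=E$ this is the filter of \cite[Theorem~2]{Z06}, with the estimated state
taken to be the last state of the model.\footnote{This reading is needed, since a
later equation can carry information on an earlier state. Take $T=n=1$,
$F_0=F_1=(1,0)'$, $C_0=(0,1)'$, $B_k=E$, $H_0=1$, $H_1=0$, $y_1=0$ and unit
weights. Then $\Jy=2x_0^2+x_1^2+(y_0-x_0)^2$ on $\N$, so the estimation of $x_0$
is $y_0/3$, whereas $\hat x_{0|0}=y_0/2$.}

\section*{Example.}

The following system has a singular $B$, an unbounded $\Gy$ and infinitely many
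solutions of both boundary value problems. Take $T=1$, $n=q=2$, $m=s=1$, unit
weights, and
\[
  F_0=(1,0),\quad F_1=C_0=(1,1),\quad B_{-1}=1,\quad B_0=0,\quad
  H_0=E,\quad H_1=0 .
\]
Let $y_0=(\eta_1,\eta_2)'$ with $\eta_1^2\le2$, and $y_1=0$. We estimate the sum
of the coordinates of $x_1$, so $\ell_0=0$ and $\ell_1=(1,1)'$. The solutions of
\eqref{eq:xz} and \eqref{eq:pd} are described by
\begin{align*}
  z_0&=\eta_1/2, & z_1&=0, & \hat x_0&=(\eta_1/2,\eta_2)', &
     (\ell_1,\hat x_1)&=\eta_1/2+\eta_2,\\
  d_0&=1/2, & d_1&=1, & p_0&=(1/2,1)', & (\ell_1,p_1)&=3/2 .
\end{align*}
Theorem~\ref{t1} gives $\hat\ell=\eta_1/2+\eta_2$ and
$\hat\sigma^2=\frac32(1-\eta_1^2/2)$. Each single coordinate of $x_1$ has
infinite error, because any multiple of $(1,-1)'$ may be added to $x_1$.

\section*{Proofs.}

\begin{proof}[Proof of Theorem~\ref{t1}]
Problems \eqref{eq:xz} and \eqref{eq:pd} are the cases $r=H'Ry$ and $r=\ell$ of
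the system
\begin{equation}\label{eq:sys}
  H'RHp+D'd=r,\qquad Dp-BQ^{-1}B'd=0 .
\end{equation}
On pairs $w=(f,x)$, $\tilde w=(\tilde f,\tilde x)$ define the symmetric positive
semidefinite form
\[
  \langle w,\tilde w\rangle=(Qf,\tilde f)+(RHx,H\tilde x),\qquad
  \|w\|^2=\langle w,w\rangle .
\]
The following lemma is proved at the end of the section.

\begin{lemma}\label{lem}
\textup{(a)} If $(p,d)$ solves \eqref{eq:sys}, then the pair $v=(Q^{-1}B'd,\,p)$
lies in $\N$ and
\begin{equation}\label{eq:key}
  (r,x)=\langle v,w\rangle\qquad\text{for all }w=(f,x)\in\N .
\end{equation}
In particular, $\|v\|^2=(r,p)$.

\textup{(b)} If $r\in L$, then \eqref{eq:sys} has a solution.
\end{lemma}

\emph{The centre.} Since $H'Ry\in L$, problem \eqref{eq:xz} is solvable. Take any
solution and put $\hat w=(Q^{-1}B'z,\hat x)$. By the lemma $\hat w\in\N$ and
$\|\hat w\|^2=(Ry,H\hat x)$, and for $w\in\N$
\[
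  \Jy(w)=\|w\|^2-2\langle\hat w,w\rangle+(Ry,y)=\|w-\hat w\|^2+1-\beta .
\]
Hence $\Gy$ consists of the $x$-components of the points of the ball
\begin{equation}\label{eq:ball}
  \{w\in\N:\ \|w-\hat w\|^2\le\beta\}.
\end{equation}
As $\Gy$ is not empty, $\beta\ge0$ and $\hat x\in\Gy$.

\emph{The error.} Let $\ell\in L$. Take any solution of \eqref{eq:pd}, with its
pair $v$ from the lemma, so that $\|v\|^2=(\ell,p)$. On the ball \eqref{eq:ball},
identity \eqref{eq:key} and the Cauchy--Schwarz inequality give
\[
  |\ell(x)-\ell(\hat x)|=|\langle v,w-\hat w\rangle|\le\beta^{1/2}\|v\| .
\]
The bound is attained with both signs, at $w=\hat w\pm\beta^{1/2}v/\|v\|$, or at
$w=\hat w$ if $\|v\|=0$. Therefore
\[
  \rho(c)=\beta^{1/2}\|v\|+|c-\ell(\hat x)|\qquad\text{for all }c\in\R .
\]
The only minimum point is $c=\ell(\hat x)$, which is admissible in
Definition~\ref{def:mm} because $\hat x\in\Gy$. This proves \eqref{eq:main} and
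uniqueness.

Finally, $L=(\ker D\cap\ker H)^\perp$. So for $\ell\notin L$ there is $e$ with
$De=0$, $He=0$ and $\ell(e)\ne0$. Then $\hat x+te\in\Gy$ for all real $t$, and
$\rho\equiv+\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
By the rank conditions and induction on $k$, the matrices $W_k$ and
$F_k'W_k^{-1}F_k+H_k'R_kH_k$ are positive definite, so \eqref{eq:filter} is well
defined. If $De=0$ and $He=0$, the first rank condition gives $e_0=0$, then
$e_1=0$, and so on. Thus $L$ is the whole space, and Theorem~\ref{t1} applies to
$\ell=(0,\dots,0,a)$.

Let $y$ and $b\in\R^n$ be arbitrary, and let $(p,d)$ solve \eqref{eq:sys} with
$r=H'Ry+(0,\dots,0,b)$. Put $c_k=C_k'd_{k+1}$ for $k<T$, and $c_T=b$. We claim
that
\begin{equation}\label{eq:sweep}
  p_k=\hat x_{k|k}+P_{k|k}c_k,\qquad k=\overline{0,T}.
\end{equation}
The $k$th blocks of the two equations \eqref{eq:sys} are
\[
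  H_k'R_kH_kp_k+F_k'd_k=H_k'R_ky_k+c_k,\qquad
  F_kp_k=C_{k-1}p_{k-1}+B_{k-1}Q_{k-1}^{-1}B_{k-1}'d_k .
\]
If $k=0$, or if \eqref{eq:sweep} holds at $k-1$, the second of these reads
$F_kp_k=C_{k-1}\hat x_{k-1|k-1}+W_kd_k$. Solving for $d_k$ and substituting in the
first, we get
\[
  P_{k|k}^{-1}p_k=F_k'W_k^{-1}C_{k-1}\hat x_{k-1|k-1}+H_k'R_ky_k+c_k,
\]
which is \eqref{eq:sweep} at $k$.

For $b=0$ the system is \eqref{eq:xz}, so $\hat x_T=\hat x_{T|T}$. For $y=0$ and
$b=a$ it is \eqref{eq:pd} and all $\hat x_{k|k}$ vanish, so $p_T=P_{T|T}a$. Both
assertions now follow from \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem}]
(a) The second equation of \eqref{eq:sys} says that $v\in\N$. Multiply the first
by $x$ and use $Dx=Bf$:
\[
  (r,x)=(RHp,Hx)+(d,Dx)=(RHp,Hx)+(B'd,f)=\langle v,w\rangle .
\]
Taking $w=v$ gives $\|v\|^2=(r,p)$.

(b) The matrix
\[
  M=\begin{pmatrix}H'RH&D'\\ D&-BQ^{-1}B'\end{pmatrix}
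\]
of \eqref{eq:sys} is symmetric, so it suffices to show that the right-hand side
$\bigl(\begin{smallmatrix}r\\0\end{smallmatrix}\bigr)$ is orthogonal to $\ker M$.
An element $(p,d)$ of $\ker M$ solves \eqref{eq:sys} with zero right-hand side, so
$\|v\|=0$ by~(a). Since $Q$ and $R$ are positive definite, this means $B'd=0$ and
$Hp=0$, and then $Dp=BQ^{-1}B'd=0$. For $r=D'z+H'u$ we conclude that
$(r,p)=(z,Dp)+(u,Hp)=0$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Z06} S.~M.~Zhuk, Guaranteed estimations for linear difference descriptor
systems, arXiv:math/0609709 (2006).

\bibitem{ITC} J.~Y.~Ishihara, M.~H.~Terra, J.~C.~T.~Campos, Optimal recursive
estimation for discrete-time descriptor systems, \emph{Int. J. Systems Sci.}
\textbf{36} (2005), no.~10.

\bibitem{Z09} S.~Zhuk, State estimation for a dynamical system described by a
linear equation with unknown parameters, \emph{Ukrainian Math. J.} \textbf{61}
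(2009), no.~2; arXiv:0810.3295.

\bibitem{Z10} S.~M.~Zhuk, Minimax state estimation for linear discrete-time
differential-algebraic equations, \emph{Automatica} \textbf{46} (2010);
arXiv:0807.2769.

\bibitem{Z11} S.~Zhuk, Minimax state estimation for linear descriptor systems,
author's summary of the dissertation, arXiv:1102.5401.

\bibitem{BR} D.~P.~Bertsekas, I.~B.~Rhodes, Recursive state estimation for a
set-membership description of uncertainty, \emph{IEEE Trans. Automat. Control}
\textbf{16} (1971), 117--128.

\bibitem{GW} M.~Golomb, H.~F.~Weinberger, Optimal approximation and error bounds,
in \emph{On Numerical Approximation} (R.~E.~Langer, ed.), University of Wisconsin
Press, Madison, 1959, 117--190.

\bibitem{Rao} C.~R.~Rao, Unified theory of linear estimation, \emph{Sankhy\=a
Ser.~A} \textbf{33} (1971), 371--394.

\bibitem{NWL} R.~Nikoukhah, A.~S.~Willsky, B.~C.~Levy, Kalman filtering and
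Riccati equations for descriptor systems, \emph{IEEE Trans. Automat. Control}
\textbf{37} (1992), 1325--1342.

\bibitem{BGL} M.~Benzi, G.~H.~Golub, J.~Liesen, Numerical solution of saddle point
problems, \emph{Acta Numerica} \textbf{14} (2005), 1--137.

\bibitem{BH} A.~E.~Bryson, Y.-C.~Ho, \emph{Applied Optimal Control}, Blaisdell,
Waltham, 1969.

\end{thebibliography}

\end{document}
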